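\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=3.4cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Convergence of the piecewise conservative method]
{A short proof of the linear convergence of the piecewise conservative method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The piecewise conservative method of Scagliotti and Colli Franzone minimizes a strongly convex function $f$ by following $\ddot x+\nabla f(x)=0$ from rest, and by stopping the particle whenever the ratio of kinetic energy to elapsed time has a local maximum. We give a short proof of their theorem that the method converges linearly along a curve of finite length. The key observation is that the kinetic energy is a convex function of time until it has absorbed a fixed fraction of the optimality gap. The decrease of $f$ and both bounds on the restart time then follow from one scalar differential inequality. The argument also gives better constants.
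\end{abstract}

\maketitle

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. A particle released at rest and moving according to
\begin{equation}\label{eq:ode}
\ddot x+\nabla f(x)=0
\end{equation}
gains in kinetic energy $E_K=\frac12|\dot x|^2$ exactly what it loses in $f$. Stopping and releasing it repeatedly is therefore a descent method, and its rate depends on the choice of the stopping instants.

For a damped equation, Su, Boyd and Cand\`es \cite{SBC} proved that restarting at maxima of the speed gives linear convergence; see \cite{MP,GMP} for other damping terms. Resets for the undamped equation \eqref{eq:ode} were studied by Teel, Poveda and Le \cite{TPL}. Scagliotti and Colli Franzone \cite{SCF} proposed to restart at the first local maximum of the \emph{mean dissipation} $E_K(t)/t$, a rule that involves neither $\mu$ nor $L$. Their main result \cite[Theorem~3.7]{SCF} bounds the optimality gap and the length of the resulting curve in terms of
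\begin{equation}\label{eq:TR}
\T_R:=32\,\frac{L}{\mu\sqrt\mu}.
\end{equation}
More recent analyses of \eqref{eq:ode} concern different methods, based on fixed or random restart times \cite{FW} or on averages of the trajectory \cite{WSF}. We know of no proof of this theorem other than the original one.

That proof has three technical parts. First, the gradient and the velocity are compared with $\nabla f(x_0)$ and $-t\nabla f(x_0)$, which gives two-sided small-time bounds for $E_K$ \cite[Lemma~3.5]{SCF}. Second, $t\dot E_K-E_K$ is expanded and its error terms are estimated, in order to bound the restart time \cite[Proposition~3.3]{SCF}. Third, a second-derivative test at the restart instant gives the decrease of $f$ \cite[Lemma~3.6]{SCF}.

We show that the small-time analysis can be dispensed with. The formula for $\ddot E_K$, which \cite{SCF} uses only at the restart instant, is used here along the whole motion. By conservation of energy it becomes a differential inequality in $E_K$ alone, and this shows that $E_K$ is strictly convex until it reaches the fraction $\mu/(L+\mu)$ of the initial gap. The mean dissipation is the slope of a chord of $E_K$, so no restart can occur before then. This replaces all three parts.

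Two ideas are retained from \cite{SCF}: a non-decreasing mean dissipation forces $E_K$ to grow at least linearly, and the theorem follows by iterating estimates for a single arc, as in \cite{SBC}. The comparison of $|\nabla f|^2$ with $L|\dot x|^2$ already occurs in the reset condition of \cite{TPL}. Conservation of energy is used in a similar way in \cite[Lemma~2]{WSF}, to bound the second derivative of a squared distance. No result of these papers is assumed below.

In Section~\ref{sec:restart} we study the motion up to the first restart. In Section~\ref{sec:conv} we deduce the theorem, with a constant smaller than $\T_R$.

\section{The mean dissipation restart criterion}\label{sec:restart}

Let $\mathscr S^{2,1}_{\mu,L}$, with $0<\mu\le L$, be the class of $\mu$-strongly convex $C^2$ functions on $\R^n$ with $L$-Lipschitz gradient. We fix $f$ in this class, denote its minimizer by $x^*$, and set
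\begin{equation}\label{eq:const}
f^*:=f(x^*),\qquad \theta:=\frac{\mu}{L+\mu},\qquad \T:=\frac{2\sqrt{L+\mu}}{\mu}.
\end{equation}
Given $x_0\ne x^*$, let $x$ be the solution of \eqref{eq:ode} with $x(0)=x_0$ and $\dot x(0)=0$. It exists for all $t\ge0$, because $\nabla f$ is Lipschitz. As in \cite{SCF}, the restart time is
\begin{equation}\label{eq:ta}
t_a:=\inf\{t>0:\ t\dot E_K(t)-E_K(t)<0\},
\end{equation}
with $\inf\emptyset=+\infty$. Thus $(0,t_a)$ is the largest initial open interval on which $E_K(t)/t$ is non-decreasing.

We work with the fraction of the initial gap that has become kinetic energy:
\[
u(t):=\frac{E_K(t)}{\Delta},\qquad\text{where }\Delta:=f(x_0)-f^*>0.
\]
Since $E_K+f(x)$ is constant along \eqref{eq:ode}, we have
\begin{equation}\label{eq:energy}
f(x(t))-f^*=(1-u(t))\,\Delta.
\end{equation}
In particular $0\le u\le1$. Moreover $u(0)=\dot u(0)=0$, since $\dot x(0)=0$.

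\begin{proposition}\label{prop:arc}
Let $f\in\mathscr S^{2,1}_{\mu,L}$ and $x_0\neq x^*$. Then $t_a$ is finite, and
\[
\theta\le u(t_a)<1,\qquad \sqrt{\theta/L}\le t_a\le\T\,u(t_a).
\]
\end{proposition}

The proof rests on one lemma. We use the classical inequalities
\begin{equation}\label{eq:PL}
2\mu\,(f(y)-f^*)\le|\nabla f(y)|^2\le2L\,(f(y)-f^*),\qquad y\in\R^n,
\end{equation}
the first of which is the Polyak--\L ojasiewicz inequality \cite{P63}. They follow by minimizing over $h\in\R^n$ each member of the Taylor estimate
\[
f(y)+\nabla f(y)\cdot h+\tfrac\mu2|h|^2\le f(y+h)\le f(y)+\nabla f(y)\cdot h+\tfrac L2|h|^2.
\]

\begin{lemma}\label{lem:key}
For every $t\ge0$,
\begin{equation}\label{eq:key}
2(L+\mu)\,(\theta-u(t))\le\ddot u(t)\le2L.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $\dot E_K=-\nabla f(x)\cdot\dot x$, we get
\[
\ddot E_K=|\nabla f(x)|^2-\dot x^T\nabla^2f(x)\,\dot x.
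\]
By \eqref{eq:energy} and \eqref{eq:PL}, the first term lies between $2\mu(1-u)\Delta$ and $2L(1-u)\Delta$. The second has absolute value at most $L|\dot x|^2=2Lu\Delta$. Hence $2\mu(1-u)-2Lu\le\ddot u\le2L$, which is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arc}]
Let $s$ and $\sigma$ be the first instants at which $u$ equals $\theta/2$ and $\theta$, respectively, or $+\infty$ if the value is never reached.

On $[0,s)$, inequality \eqref{eq:key} gives $\ddot u\ge\mu$, so that $\mu t^2/2\le u(t)<\theta/2$. Therefore $s\le\sqrt{\theta/\mu}$, and
\[
\frac{u(s)}{s}\ge\frac{\sqrt{\theta\mu}}{2}=\frac1\T .
\]
On $[0,\sigma)$, inequality \eqref{eq:key} gives $\ddot u>0$. Since $u(0)=0$, the slope $u(t)/t$ is strictly increasing on $(0,\sigma)$, and so $t_a\ge\sigma>s$.

As $u(t)/t$ is non-decreasing up to $t_a$, we have $t\le\T u(t)\le\T$ for all $t\in[s,t_a)$. Thus $t_a$ is finite and $t_a\le\T u(t_a)$. The same monotonicity and the bound $\ddot u\le2L$ give
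\[
\theta=u(\sigma)\le u(t_a)\le L\,t_a^2,
\]
which proves both lower bounds. Finally, the monotonicity also gives $\dot u(t_a)\ge u(t_a)/t_a>0$. Since $u\le1$ on $[0,+\infty)$, this forces $u(t_a)<1$.
\end{proof}

\begin{remark}\label{rem:first}
In \cite{SCF} the restart time is defined by \eqref{eq:ta}, and it is also described as the first local maximizer of $r(t):=E_K(t)/t$. The two descriptions can differ in degenerate cases, for instance if $r$ is constant on an interval. The proof covers both, since it uses only that the restart time is at least $\sigma$ and that $r$ is non-decreasing up to it. Indeed, a first local maximizer $\hat t$ satisfies $\hat t\geq\sigma$, because $r$ is strictly increasing on $(0,\sigma)$. Moreover, if $r(a)>r(b)$ for some $0<a<b\le\hat t$, then $r$ would have a local maximum in $(0,b)$, because $r(0^+)=0$.
\end{remark}

\section{Convergence of the method}\label{sec:conv}

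The curve $\tilde x$ produced by the method is defined as follows. Set $t_0=0$. Given $t_k$ and $x_k$, let $\tilde x$ solve \eqref{eq:ode} on $[t_k,t_{k+1}]$, starting at rest from $x_k$, where $t_{k+1}-t_k$ is the restart time for the starting point $x_k$. Then set $x_{k+1}=\tilde x(t_{k+1})$. If $x_0=x^*$, the curve is constant.

\begin{theorem}\label{thm:main}
Let $f\in\mathscr S^{2,1}_{\mu,L}$ and $x_0\in\R^n$, and let $\T$ be as in \eqref{eq:const}. Then $\tilde x$ is defined on $[0,+\infty)$, and for every $t\ge0$
\begin{equation}\label{eq:rate}
f(\tilde x(t))-f^*\le\Big(1+\frac\mu L\Big)^{-\lfloor t/\T\rfloor}\,(f(x_0)-f^*).
\end{equation}
Moreover,
\begin{equation}\label{eq:length}
\int_0^\infty|\dot{\tilde x}(t)|\,dt\le4\sqrt2\,\frac L\mu\,\T\sqrt{f(x_0)-f^*}.
\end{equation}
In particular, both estimates hold with $\T_R$ in place of $\T$, which is \cite[Theorem~3.7]{SCF}.
\end{theorem}

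\begin{proof}
We may assume that $x_0\ne x^*$. Put $\Delta_k:=f(x_k)-f^*$. By \eqref{eq:energy}, Proposition~\ref{prop:arc} and induction on $k$,
\[
0<\Delta_k\le(1-\theta)^k\Delta_0,\qquad \sqrt{\theta/L}\le t_{k+1}-t_k\le\T.
\]
Hence $t_k\to+\infty$, and every $t\ge0$ lies in some $[t_k,t_{k+1})$. On this interval, conservation of energy gives
\begin{equation}\label{eq:piece}
f(\tilde x(t))-f^*\le\Delta_k,\qquad|\dot{\tilde x}(t)|\le\sqrt{2\Delta_k}.
\end{equation}
Since $t<(k+1)\T$, we have $k\ge\lfloor t/\T\rfloor$, and \eqref{eq:rate} follows from $1-\theta=(1+\mu/L)^{-1}$. Next, using $\sqrt{1-\theta}\le1-\theta/2$, we obtain
\[
\int_0^\infty|\dot{\tilde x}(t)|\,dt\le\T\sqrt{2\Delta_0}\,\sum_{k=0}^\infty\Big(1-\frac\theta2\Big)^k=\frac2\theta\,\T\sqrt{2\Delta_0}.
\]
This proves \eqref{eq:length}, because $2/\theta\le4L/\mu$. Finally, both right-hand sides are non-decreasing in $\T$, and $\T\le2\sqrt{2L}/\mu\le\T_R$.
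\end{proof}

The next two remarks are not needed for the theorem. They record what else the argument gives.

\begin{remark}\label{rem:sharper}
The bound $t_a\le\T u(t_a)$ says that
\[
t_{k+1}-t_k\le\T\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}.
\]
It follows that
\[
\Delta_{k+1}\le e^{-(t_{k+1}-t_k)/\T}\Delta_k,\qquad
(t_{k+1}-t_k)\sqrt{\Delta_k}\le2\T\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).
\]
Both inequalities telescope. Using \eqref{eq:piece}, and $t_k>t-\T$ for $t\in[t_k,t_{k+1})$, we get
\[
f(\tilde x(t))-f^*\le e^{1-t/\T}\Delta_0,\qquad
\int_0^\infty|\dot{\tilde x}(t)|\,dt\le2\sqrt2\,\T\sqrt{\Delta_0}.
\]
Compared with \cite{SCF}, the decay exponent and the length bound both improve by a factor of order $(L/\mu)^{3/2}$. The exponent $1/\T$ has the order $\mu/\sqrt L$ obtained in \cite[Theorem~1]{FW} for restarts with period $1/\sqrt L$, a rule that requires the knowledge of $L$.
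\end{remark}

\begin{remark}
Neither convexity nor $C^2$ regularity is essential. Suppose only that $\nabla f$ is $L$-Lipschitz, that $f$ attains its minimum $f^*<f(x_0)$, and that the first inequality in \eqref{eq:PL} holds. The second one follows as before, and hence $\mu\le L$. The acceleration $\ddot x=-\nabla f(x)$ is locally Lipschitz, with $|\dddot x|\le L|\dot x|$ almost everywhere. Thus $\dot E_K$ is locally Lipschitz, and $\ddot E_K=|\nabla f(x)|^2+\dot x\cdot\dddot x$ gives \eqref{eq:key} almost everywhere. Since \eqref{eq:key} is used only through integration, Proposition~\ref{prop:arc}, Theorem~\ref{thm:main} and Remark~\ref{rem:sharper} remain valid.
\end{remark}

\section{Conclusions}

Apart from conservation of energy, the convergence theorem of \cite{SCF} needs a single fact about the dynamics, namely the scalar inequality \eqref{eq:key}. Its lower bound prevents a restart until the fraction $\theta$ of the gap has been removed, and it forces one by time $\T$. Its upper bound serves only to keep the restarts from accumulating. The argument concerns the continuous-time method, and we make no claim about the discrete algorithms of \cite{SCF}.

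\end{document}
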